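# Margin-Free Certified Interpretation via a Public Random Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates for the top-$k$ pixels of a smoothed interpretation map rely on a gap between scores, and they are vacuous when the scores are nearly tied. We show that no gap is needed if the map is divided by one random mask, which is drawn once and may be shown to the attacker. There are three results. First, take Gaussian noise of level $\sigma$, any base interpreter, any fixed $n$-pixel image, and $k\gg\ln n$. With high probability over the mask, every $\ell_2$ attack of size $L$ preserves at least a fraction $2\Phi(-L/2\sigma)-o(1)$ of the top-$k$ pixels. A related bound holds for any Rényi differentially private noise. Second, the Gaussian guarantee is optimal among all methods that meet a weak accuracy requirement. The constant cannot be raised, the best guarantee tends to $0$ when $k\ll\ln n$, and deterministic methods can guarantee only an overlap of order $k/n$. Third, public randomness costs $\Theta\big((kL/\sigma)^{2/3}\ln^{1/3}(en/k)\big)$ pixels beyond the movement of the scores, whereas hidden randomness costs at most $\sqrt k$.

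**Keywords:** Interpretation, Robustness, Differential Privacy, Randomized Smoothing, Coordinated Sampling

## 1. Introduction

An interpretation map scores the pixels of an image by their influence on a prediction, and its user typically inspects the $k$ highest-scoring pixels. A small perturbation of the image can replace most of them [3]. Rényi-Robust-Smooth, due to Liu, Chen, Liu, Xia and Gan [1], and the earlier Sparsified SmoothGrad [2] respond by letting noisy copies of the image vote on the pixels. The averaged scores move little under attack, whatever the image. The certificate for the top-$k$ *set*, however, needs a margin between the scores above rank $k$ and those below it.

A classifier cannot avoid a margin condition, because its label jumps at the decision boundary. The top-$k$ overlap has no such obvious obstacle, since a set can turn into a disjoint set one pixel at a time.

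**A Motivating Example.** Suppose a lesion has two halves of $k$ pixels each, and the base interpreter marks one half or the other according to the sign of a single input feature. When that feature is near zero, all $2k$ pixels receive about half of the votes. The scores are stable, yet a tiny perturbation moves the whole top-$k$ set from one half to the other. No analysis can certify this output. A rule that displayed about $k/2$ pixels from each half could change gradually instead. This raises the following question.

**Can a top-$k$ overlap be certified with no margin, against an attacker who knows the entire interpreter?**

**Our main contribution** is an answer with matching upper and lower bounds. For deterministic interpreters the answer is no (Theorem 11). It becomes yes if the interpreter draws a random seed independently of the clean image, even when the attacker reads the seed before choosing the perturbation. This attacker is the relevant one, because the seed is reused across queries and auditors need it to reproduce the outputs.

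Our method divides the scores by a fixed uniform random mask. For Gaussian noise, put

$$\lambda=\frac L\sigma\sqrt{\ln\frac{en}{k}}.$$

At any fixed image, with probability at least $1-\delta$, the overlap under all $\ell_2$ attacks of size $L$ is at least

$$2\Phi\Big(-\frac{L}{2\sigma}\Big)-O\bigg(\Big(\frac{\lambda^2}{k}\Big)^{1/3}+\sqrt{\frac{\ln(4/\delta)}{k}}\bigg)$$

(Theorems 3 and 5). The leading term and the requirement $k\gg\ln n$ are optimal (Theorem 7). The term $(\lambda^2/k)^{1/3}$ bounds the loss beyond the movement of the scores, and no accurate method can reduce its order (Theorem 9).

**Related Works.** The smoothing certificates of [1, 2], the pixel-level certificates of [4] and the top-$k$ label certificates of [5] all require a margin or abstain. The inflated top-$k$ of Liang et al. [6] needs no margin, but it returns more than $k$ items near ties. We know of no earlier margin-free overlap certificate for outputs of size exactly $k$.

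Our selection rule is sequential Poisson sampling [7], also called priority sampling [8]. Correlated sampling of $k$-sets is now possible with constant stretch [9, 10, 11]. Those guarantees concern two inputs fixed before the seed is drawn, and Theorems 7 and 9 show that they do not survive its publication.

The closest technical precedent is the work of Dirksen, Mendelson and Stollenwerk [12] on randomly shifted Gaussian hyperplanes, where the exponent $2/3$ also arises. Their scores are linear, and their lower bound with this exponent concerns that particular embedding. Our upper bound covers every base interpreter, and our lower bound covers every accurate selection rule.

The upper bound adapts the voter-sampling and PAC-Bayes margin arguments of [13, 14] and the PAC-Bayes chaining of [15]. Gaussian concentration was used to attack classifiers in [16], and topological limits on deterministic rounding appear in [17].

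## 2. Preliminaries

**Votes and Scores.** Throughout, $n\ge2k$, $\kappa=k/n$, and $\Phi$ is the standard normal distribution function. Let

$$\mathcal H=\Big\{q\in[0,1]^n:\sum_iq_i=k\Big\},\qquad q_B=\sum_{i\in B}q_i .$$

A *vote map* is a function $f:\mathbb R^n\to\mathcal H$. Given noise $\zeta$, its *score map* is $p(x)=\mathbb E f(x+\zeta)$. The class label is fixed and suppressed.

For Sparsified SmoothGrad with sparsity $k$, the vote is the indicator of the top-$k$ set of the base interpretation. Rényi-Robust-Smooth gives weight $v_j$ to the pixel of rank $j$. If $\sum_jv_j=1$ and $0\le v_j\le1/k$, then $k$ times these weights form a vote map.

All maps are Borel, so events that quantify over attacks are universally measurable.

**Measures of Robustness and Accuracy.** A *seeded interpreter* assigns a $k$-set $R(x)\subset[n]$ to every input $x$, using one random seed for all inputs. Write

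$$V(x,\tilde x)=\frac{|R(x)\cap R(\tilde x)|}{k},\qquad V^*(x)=\min_{\|\tilde x-x\|\le L}V(x,\tilde x).$$

The event $V^*(x)\ge\beta$ is the $\beta$-top-$k$ robustness of [1]. The minimum is taken after the seed is drawn. The number of lost pixels, $\operatorname{loss}(x,\tilde x)=|R(x)\setminus R(\tilde x)|$, is a pseudometric on inputs.

A constant output is perfectly robust, so some accuracy must be required. We ask only that low-scoring pixels be selected about as rarely as an average vote selects them.

**Definition 1 (Accuracy).** A seeded interpreter is *$\gamma$-accurate* if $\mathbb E|R(x)\cap B|\le p_B(x)+\gamma k$ for every $x$ and every set of the form $B=\{i:p_i(x)\le t\}$.

The ordinary top-$k$ set of $p(x)$ is $0$-accurate, since it has $(k-|B^c|)_+\le p_B(x)$ pixels in such a set.

**Rényi Differential Privacy.** Following [1, 18], a randomized function is *$(\alpha,\epsilon,L)$-RDP* if its output laws at inputs within distance $L$ have order-$\alpha$ Rényi divergence at most $\epsilon$. Order $1$ is the Kullback–Leibler divergence, and RDP of any higher order implies RDP of order $1$.

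The *drift* of the scores is

$$\Delta(x,\tilde x)=\frac{\|p(x)-p(\tilde x)\|_1}{2k}=\max_B\frac{p_B(x)-p_B(\tilde x)}k .$$

Since $0\le f_B\le k$, the drift is at most the total variation distance between the two noisy votes. If the noisy vote is $(1,\epsilon,L)$-RDP, Pinsker's inequality gives $\Delta\le\sqrt{\epsilon/2}$. For $\zeta\sim N(0,\sigma^2I)$ and $\ell_2$ attacks, $\Delta\le1-2\Phi(-L/2\sigma)$.

**Private Sketches.** The following notion will connect privacy to robustness under a public seed.

**Definition 2 (Sketching cost).** The score map has *sketching cost $K$* if, for every $\eta\in(0,1]$, there is a $(1,K/\eta^2,L)$-RDP randomized function $M_\eta:\mathbb R^n\to\mathcal H$ such that

$$\mathbb E|M_\eta(y)_i-p_i(y)|\le\eta\,(p_i(y)+\kappa)\qquad\text{for all }y,i.$$

We also call $q\in\mathcal H$ *$\eta$-close* to $p(y)$ if $|q_i-p_i(y)|\le\eta(p_i(y)+\kappa)$ for all $i$.

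Sketches are used only in the analysis. Intuitively, replacing the attacked scores by their sketch misplaces about $\eta k$ pixels. The sketch carries only $K/\eta^2$ nats about the attack, and hence about the seed. Balancing the two quantities gives $(k^2K)^{1/3}$.

**Standard Tools.** We use three known inequalities.

- **(F1)** Donsker–Varadhan: $\mathbb E_Q\Psi\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{\Psi}$ for bounded $\Psi$.
- **(F2)** Gaussian entropy decay [19, Ch. 5]: let $\xi,Z$ be independent standard Gaussian vectors, $\phi\ge0$ bounded, $\tau\in[0,1]$, and $M=\mathbb E_Z\phi(\tau\xi+\sqrt{1-\tau^2}Z)$. Then $\operatorname{Ent}M\le\tau^2\operatorname{Ent}\phi(Z)$, where $\operatorname{Ent}W=\mathbb E[W\ln W]-\mathbb EW\ln\mathbb EW$.
- **(F3)** Gaussian concentration [20]: if $\nu=N(w,\tau^2I)$ and the sets $A,A'$ are at Euclidean distance at least $r$, then $\nu(A)\nu(A')\le e^{-r^2/(4\tau^2)}$.

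## 3. The Masked Smoothing Method

The method adds one division to the voting procedure of [1].

> **Algorithm 1: Masked Smoothing**
>
> **Setup (once):** Draw $U_1,\dots,U_n$ independently and uniformly from $(0,1)$, and publish them.
>
> **Inputs:** Vote map $f$, image $x$, number of samples $T$.
>
> 1. Draw fresh noises $\zeta_1,\dots,\zeta_T$ and set $q=\frac1T\sum_tf(x+\zeta_t)$.
> 2. **Output** the map $(q_i/U_i)_i$ and its top-$k$ set $\operatorname{Top}(q)$, breaking ties by index.

Except in Section 4.3 we use exact scores, so that $R(x)=\operatorname{Top}(p(x))$.

Let $S(q)=\{i:U_i<q_i\}$. This set consists of the pixels with $q_i/U_i>1$, so **one of $S(q)$ and $\operatorname{Top}(q)$ always contains the other**.

**Lemma 1 (Accuracy and hidden masks).** *For every $x$ and $B\subset[n]$, we have $\big|\mathbb E|R(x)\cap B|-p_B(x)\big|\le\sqrt k/2$. In particular, Algorithm 1 is $\frac1{2\sqrt k}$-accurate. For $\tilde x$ fixed independently of the mask,*

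$$\mathbb E\operatorname{loss}(x,\tilde x)\le k\Delta(x,\tilde x)+\sqrt k .$$

*Proof.* The size $|S(q)|$ has mean $k$ and variance at most $k$. By nesting, $\operatorname{Top}(q)\setminus S(q)$ and $S(q)\setminus\operatorname{Top}(q)$ each have expected size at most $\sqrt k/2$. The claims follow from $\mathbb E|S(q)\cap B|=q_B$ and $\mathbb E|S(p(x))\setminus S(p(\tilde x))|=k\Delta(x,\tilde x)$. ∎

Take $B$ to be an annotated object. The lemma then says that the method matches an average vote in the top-$k$ pointing game of [1]. The unmasked top-$k$ set may score higher in that game.

## 4. Masked Smoothing with Certifiable Robustness

Section 4.1 gives a simple certificate with small constants. Section 4.2 gives the asymptotically optimal certificate, and Section 4.3 extends it to finitely many samples.

### 4.1. A Pixel-by-Pixel Certificate

For $u\in[0,1]$, let $u^\pm=\Phi(\Phi^{-1}(u)\pm L/\sigma)$. We apply this notation to vectors coordinatewise.

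**Theorem 2.** *Consider Gaussian noise and $\ell_2$ attacks. For every $f$ and $x$, with probability at least $1-\delta$,*

$$V^*(x)\ge2-\frac{\kappa^+}{\kappa}-\frac{\sqrt{2n\ln(4/\delta)}}{k}.$$

*Proof.* Write $p=p(x)$, $\tilde p=p(\tilde x)$ and $D=\big||S(p)|-k\big|$. Each $\Phi^{-1}\circ p_i$ is $1/\sigma$-Lipschitz [2, Lemma 1], so $S(p^-)\subset S(\tilde p)\subset S(p^+)$ for every attack.

If $R(\tilde x)\supset S(\tilde p)$, then $|R(x)\cap R(\tilde x)|\ge|S(p^-)|-D$. Otherwise $R(\tilde x)\subset S(p^+)$, and $|R(x)\cap R(\tilde x)|\ge2k-|S(p^+)|-D$.

The map $u\mapsto u^+$ is concave and $u\mapsto u^-$ is convex. Hence $\mathbb E|S(p^+)|\le n\kappa^+$ and $\mathbb E|S(p^-)|\ge n\kappa^-\ge2k-n\kappa^+$, where the last step uses $\kappa\le1/2$. By Hoeffding's inequality, each of the four relevant one-sided deviations exceeds $\sqrt{n\ln(4/\delta)/2}$ with probability at most $\delta/4$. ∎

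For $n=3\cdot224^2$, $k=n/4$, $L/\sigma=0.15$ and $\delta=10^{-6}$, this certifies overlap $0.74$ for any network and any fixed image. However, its leading term is $0.80$, while $2\Phi(-L/2\sigma)\approx0.94$. For fixed $L/\sigma$, it also becomes vacuous as $k/n\to0$. To do better, we must use the fact that one perturbation has to move all the pixels.

### 4.2. The Optimal Certificate

**Theorem 3 (Private sketches → top-$k$ robustness).** *Suppose the score map has sketching cost $K$. Fix $x$, $\delta\in(0,1)$ and*

$$\eta\ge\max\Big\{(K/k)^{1/3},\ \sqrt{\ln(4/\delta)/k}\Big\}.$$

*With probability at least $1-\delta$ over the mask, simultaneously for all $\tilde x$ with $\|\tilde x-x\|\le L$,*

$$V(x,\tilde x)\ge1-\Delta(x,\tilde x)-900\eta .$$

*On the same event, the bound holds if $p(x)$ and $p(\tilde x)$ are replaced in Algorithm 1 by any $q,\tilde q\in\mathcal H$ that are $\eta$-close to them.*

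The main step is the following uniform counting bound, proved in Appendix A.

**Lemma 4.** *Suppose the score map has sketching cost $K$. Fix $x$, Borel sets $A_1,\dots,A_n\subset[0,1]$, and $t>0$. With $|\cdot|$ denoting Lebesgue measure, put*

$$X(q)=\sum_i\Big(\mathbf 1\{U_i\in A_i\cap[0,q_i)\}-|A_i\cap[0,q_i)|\Big).$$

*Let $\max\{(K/k)^{1/3},\sqrt{t/k}\}\le\eta\le1/4$. With probability at least $1-2e^{-t}$, we have $|X(q)|\le173\eta k$ for every $q$ that is $\eta$-close to $p(\tilde x)$ for some $\tilde x$ with $\|\tilde x-x\|\le L$.*

*Proof of Theorem 3.* The claim is trivial if $\eta>1/4$. Otherwise write $p=p(x)$ and $D=173\eta k$. Apply Lemma 4 with $t=\ln(4/\delta)$, once with $A_i=[0,1]$ and once with $A_i=[0,p_i)$. With probability at least $1-\delta$, every vector $q'$ covered by the lemma satisfies

$$|S(q')|\le k+D,\qquad |S(q')\cap S(p)|\ge k-\tfrac12\|q'-p\|_1-D .$$

By nesting, $|\operatorname{Top}(q')\cap S(p)|\ge k-\frac12\|q'-p\|_1-2D$.

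We have $\frac12\|q-p\|_1\le\eta k$ and $\frac12\|\tilde q-p\|_1\le k\Delta+\eta k$. Inclusion–exclusion inside $S(p)$, which has at most $k+D$ elements, gives

$$|\operatorname{Top}(q)\cap\operatorname{Top}(\tilde q)|\ge k-k\Delta-2\eta k-5D=k(1-\Delta-867\eta).\qquad∎$$

Next we construct sketches. For general noise, we average several votes. For Gaussian noise, it is much cheaper to reveal a small part of the noise and integrate out the rest.

**Theorem 5 (Noise → private sketches).** *Let $f$ be any vote map.*

*(i) If $y\mapsto f(y+\zeta)$ is $(1,\epsilon,L)$-RDP for some norm, then the score map has sketching cost $\epsilon n/k$ for that norm.*

*(ii) If $\zeta\sim N(0,\sigma^2I)$, then the score map has sketching cost $\lambda^2$ for the $\ell_2$ norm.*

*Proof.* Write $u=p_i(y)$.

(i) Let $M$ be the average of $m=\lfloor1/(\kappa\eta^2)\rfloor$ independent votes. By composition, its divergence is at most $m\epsilon\le\epsilon/(\kappa\eta^2)$. Since $m\ge1/(4\kappa\eta^2)$,

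$$\mathbb E|M_i-u|\le\sqrt{u/m}\le2\eta\sqrt{u\kappa}\le\eta(u+\kappa).$$

(ii) Let $s=\sqrt{\ln(e/\kappa)}$ and $\tau=\eta/(\sqrt2s)$. With $\xi,Z$ as in (F2), set

$$M=\mathbb E_Zf\big(y+\sigma\tau\xi+\sigma\sqrt{1-\tau^2}\,Z\big).$$

This is a function of $y+\sigma\tau\xi$, so its divergence is at most $L^2/(2\sigma^2\tau^2)=\lambda^2/\eta^2$.

We have $\mathbb EM_i=u$, and we may assume $u>0$. Since $0\le f_i\le1$, (F2) gives $\operatorname{Ent}M_i\le\tau^2u\ln(1/u)$. Pinsker's inequality for the density $M_i/u$ now yields

$$\mathbb E|M_i-u|\le\sqrt2\,\tau\,u\sqrt{\ln(1/u)} .$$

If $u\ge\kappa/e$, then $u\sqrt{\ln(1/u)}\le su$. If $u<\kappa/e$, then $u\sqrt{\ln(1/u)}\le s\kappa/e$, because this function increases on $(0,e^{-1/2})$. In both cases $\mathbb E|M_i-u|\le\eta(u+\kappa)$. ∎

Table 1 combines Theorems 3 and 5 with the drift bounds of Section 2.

| Noise | Attack | Certified overlap at any fixed image |
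|---|---|---|
| $(1,\epsilon,L)$-RDP | the corresponding norm | $1-\sqrt{\epsilon/2}-O\big((\epsilon n/k^2)^{1/3}\big)$ |
| $N(0,\sigma^2I)$ | $\ell_2$ | $2\Phi(-L/2\sigma)-O\big((\lambda^2/k)^{1/3}\big)$ |

*Table 1: Margin-free certificates. For failure probability $\delta$, subtract a further $O(\sqrt{\ln(4/\delta)/k})$.*

If $\epsilon$ is computed from noise with independent coordinates, the divergences of all $n$ coordinates must be added. We do not use the generalized normal estimates of [1].

Averaging over a data distribution gives a deterministic consequence. For any distribution of images, some fixed mask meets the bound of Theorem 3 on all but a $\delta$ fraction of them.

### 4.3. The Trade-off between Robustness and the Number of Samples

**Theorem 6 (Finitely many votes).** *In the setting of Theorem 3, suppose also that $\eta^2\ge3n\ln(4n/\delta)/(kT)$. Let the attacker choose $\tilde x$ after seeing the mask and the output at $x$, but before the noises for $\tilde x$ are drawn. With probability at least $1-2\delta$, the two outputs of Algorithm 1 have overlap at least $1-\Delta(x,\tilde x)-900\eta$.*

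*Proof.* We may assume $\eta\le1$. At either input $y$, conditionally on $y$, Bernstein's inequality gives

$$\Pr\big[|q_i-p_i(y)|>\eta(p_i(y)+\kappa)\big]\le2e^{-T\eta^2\kappa/3}\le\delta/(2n).$$

So both empirical score vectors are $\eta$-close to their means with probability at least $1-\delta$. Now apply the last assertion of Theorem 3. ∎

## 5. Optimality Results

In this section the noise is Gaussian and attacks are measured in $\ell_2$. The proofs rescale to $\sigma=1$. The interpreter may depend arbitrarily on $f$, $L$ and its input, and need not be a function of the scores. Every vote map below takes values in $\{0,1\}^n$, so it is the top-$k$ vote of the base interpreter $g=f$.

### 5.1. The Best Margin-Free Overlap

Define

$$\beta^*(n,k,\gamma)=\inf_f\ \sup_{R\ \gamma\text{-accurate}}\ \inf_x\ \mathbb E\,V^*(x).$$

**Theorem 7 (The threshold at $k\approx\ln n$).** *Fix $L,\sigma>0$. Let $k\to\infty$ and $\gamma\to0$, with $n\ge2k$ and $\gamma\ge1/(2\sqrt k)$. Then*

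$$\beta^*\to2\Phi(-L/2\sigma)\ \text{ if }\ln n=o(k),\qquad\beta^*\to0\ \text{ if }k=o(\ln n).$$

Our main hard instance is the *block vote map*. Let $b=\lfloor\log_2(n/k)\rfloor\ge1$. Choose $k$ disjoint groups of $b$ input coordinates and $k$ disjoint blocks of $2^b$ pixels. The sign pattern of each group indexes one pixel of the corresponding block, and $f$ votes for these $k$ pixels.

**Lemma 8.** *For the block vote map with $\sigma=1$:*

*(a) $k\Delta(x,\tilde x)\le\sqrt k\,\|x-\tilde x\|_2/2$.*

*(b) Let $R$ be $\gamma$-accurate and $a>0$. Let $Y,Y'\sim N(0,\frac abI)$ be independent of each other and of the seed. Then*

$$\mathbb EV(Y,Y')\le\gamma+\exp\Big(-\frac{ab}{4\pi(a+b)}\Big).$$

*Proof.* (a) The scores in a block form the law of a function of its noisy group. A shift $w$ of that group changes this law by at most $\|w\|_2/2$ in total variation. Sum over the blocks and apply Cauchy–Schwarz.

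(b) For every pixel $i$ in a block, $W=2^bp_i(Y)$ is a product of $b$ independent copies of $1+\psi$. Here $\psi=2\Phi(\sqrt{a/b}\,Z_1)-1$, with $Z_1$ standard normal. Pixels outside the blocks have score zero. With $B=\{i:p_i(Y)\le2^{-b}\}$,

$$|R(Y)\cap R(Y')|\le|R(Y)\cap B|+|R(Y')\setminus B| .$$

By accuracy, the first term has mean at most $\gamma k+k\,\mathbb E[W\mathbf 1\{W\le1\}]$. Since $R(Y')$ is independent of $B$, the second has mean at most $k\Pr[W>1]$. Therefore

$$\mathbb EV(Y,Y')\le\gamma+\mathbb E\min\{W,1\}\le\gamma+\big(\mathbb E\sqrt{1+\psi}\big)^b.$$

The symmetry of $\psi$ gives $\mathbb E\sqrt{1+\psi}\le1-\mathbb E\psi^2/8$. Finally, $\mathbb E\psi^2$ is the expected product of the signs of two centered Gaussians with correlation $a/(a+b)$. It therefore equals $\frac2\pi\arcsin\frac a{a+b}\ge\frac{2a}{\pi(a+b)}$. ∎

*Proof of Theorem 7.* Suppose first that $\ln n=o(k)$. Lemma 1 and Table 1, with $\delta=1/k$, give $\beta^*\ge2\Phi(-L/2)-o(1)$.

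For the converse, take disjoint $k$-sets $A_+$ and $A_-$. Let $f(y)$ vote for $A_+$ if $y_1>0$ and for $A_-$ otherwise. At $x_\pm=\pm(L/2)e_1$, accuracy gives

$$\mathbb E|R(x_\pm)\setminus A_\pm|\le k\Phi(-L/2)+\gamma k.$$

Every common pixel lies outside $A_+$ or outside $A_-$. Hence $\mathbb EV(x_+,x_-)\le2\Phi(-L/2)+2\gamma$.

Now suppose that $k=o(\ln n)$, so that $b/k\to\infty$. Use the block vote map, and fix $a>0$ and $\varepsilon\in(0,1)$. Condition on the seed, take $Y,Y'$ as in Lemma 8, and put $h_i=\Pr[i\in R(Y)]$ and $\mu=\mathbb EV(Y,Y')$.

Let $B$ contain each pixel independently with probability $\varepsilon$, and let $w(B)=\Pr_Y[R(Y)\subset B]$. Then

$$\mathbb E_Bw(B)=\varepsilon^k,\qquad\mathbb E_B[w(B)h_B]\le\varepsilon^k\big(\mathbb E_Yh_{R(Y)}+\varepsilon k\big)=\varepsilon^k(\mu+\varepsilon)k .$$

Reweight the law of $B$ by $w(B)/\varepsilon^k$. Under the new law, the event $w(B)<\varepsilon^k/2$ has probability less than $1/2$. The event $h_B>2(\mu+\varepsilon)k$ has probability at most $1/2$. Fix a set $B$ for which neither occurs.

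By (F3), $Y$ lies at distance less than $L$ from $\{y:R(y)\subset B\}$, except with probability at most $2\varepsilon^{-k}e^{-L^2b/(4a)}$. When it does, $V^*(Y)\le|R(Y)\cap B|/k$. So

$$\mathbb E_YV^*(Y)\le2\mu+2\varepsilon+2\varepsilon^{-k}e^{-L^2b/(4a)} .$$

Averaging over the seed and using Lemma 8(b) gives $\limsup\beta^*\le2e^{-a/(4\pi)}+2\varepsilon$. Let $a\to\infty$ and $\varepsilon\to0$. ∎

### 5.2. The Price of Publishing the Seed

**Theorem 9 (The two-thirds law).** *There is a universal $c>0$ with the following property. Let $k\ge1/c$ and $\lambda\ge k^{-1/4}$. For the block vote map, every $0.01$-accurate seeded interpreter has an input $x$ at which, with probability at least $c\min\{1,\lambda\}$, some $\tilde x$ with $\|\tilde x-x\|_2\le L$ satisfies*

$$V(x,\tilde x)\le1-\Delta(x,\tilde x)-c\min\big\{1,(\lambda^2/k)^{1/3}\big\}.$$

Take $k^{-1/5}\le\lambda\le\sqrt k$ and failure probability $1/k$. Theorems 3, 5 and 9 then show that the optimal worst-case loss beyond the drift is

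$$\Theta\big((k\lambda)^{2/3}\big)\ \text{ pixels}.$$

With a hidden mask, the expected excess is at most $\sqrt k$ by Lemma 1.

The proof uses an isoperimetric inequality for set-valued maps, proved in Appendix B.

**Lemma 10.** *Let $R$ be any deterministic map from $\mathbb R^n$ to $k$-sets. Let $r>0$, and let $j\ge1$ be an integer. Let $G$ be the set of $y$ such that $\operatorname{loss}(y,y')\le j$ whenever $\|y-y'\|_2\le r$. For independent standard Gaussian vectors $Y,Y'$,*

$$\mathbb E\operatorname{loss}(Y,Y')\le k\Big(1+\frac3r\Big)\Pr[Y\notin G]+\Big\lceil\frac{16\sqrt j}{r}\Big\rceil\big(5j+ke^{-j}\big).$$

*Proof of Theorem 9.* Set

$$r=\min\{L\sqrt b,\ 10^{-9}\sqrt k\},\qquad j=\big\lfloor(kr)^{2/3}/1000\big\rfloor .$$

Since $\ln(en/k)\le4b$, we have $L\sqrt b\ge\lambda/2$. For large $k$, this gives $j\ge\sqrt k/2000$ and hence $ke^{-j}\le j$.

For each seed, apply Lemma 10 to $y\mapsto R(y/\sqrt b)$. Let $\theta$ be the average of $\Pr[Y\notin G]$ over seeds. By Lemma 8(b) with $a=1$, the averaged left-hand side is at least $(0.99-e^{-1/(8\pi)})k\ge k/40$. Thus

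$$\frac k{40}\le k\Big(1+\frac3r\Big)\theta+6j+\frac{96j^{3/2}}r\le k\Big(1+\frac3r\Big)\theta+\frac k{80},$$

and so $\theta\ge\min\{1,r\}/320$.

By Fubini's theorem, there is a fixed input $x$ at which, with at least this probability, some attack of norm at most $r/\sqrt b\le L$ has $\operatorname{loss}\ge j+1>(kr)^{2/3}/1000$. For this attack, Lemma 8(a) and $r\le10^{-9}\sqrt k$ give

$$k\Delta\le\sqrt k\,r/2\le(kr)^{2/3}/2000.$$

Hence $1-V-\Delta\ge(r^2/k)^{1/3}/2000$, which proves the theorem. ∎

### 5.3. The Seed Is Necessary

**Theorem 11.** *Let $f(y)$ vote for the $k$ largest coordinates of $y$. For every deterministic $\gamma$-accurate interpreter and every $L>0$, some input satisfies*

$$V^*(x)\le\gamma+\frac k{n-k}.$$

*The same bound holds with $\gamma=0$ for Algorithm 1 with any fixed mask.*

In particular, Theorem 3 cannot be extended to clean images chosen after the mask.

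*Proof.* We first find $\rho>0$ such that, at every input, at most $\gamma k$ selected pixels have score at most $\rho$. For a $\gamma$-accurate interpreter, this count is an integer at most $\gamma k+n\rho$, so any sufficiently small $\rho$ works. For Algorithm 1, at least $k$ pixels have score at least $1/n$, so any $\rho<\min_iU_i/n$ works.

Let $h(x)\in\mathcal H$ be the average of the indicator vector of $R$ over the ball of radius $L/2$ about $x$. This function is continuous. Put $t=k/(n-k)$, and fix a large $A>0$. By Brouwer's theorem, the map

$$x\mapsto x-h(x)+t\mathbf 1,\quad\text{clipped coordinatewise to }[0,A],$$

has a fixed point $x\in[0,A]^n$. At this point, $h_i<t$ forces $x_i=A$, and $h_i>t$ forces $x_i=0$.

At most $k/t=n-k$ indices have $h_i\ge t$, so at least $k$ coordinates of $x$ equal $A$. Throughout the ball, a pixel with $x_i=0$ therefore has score at most $k\Phi(-(A-L)/\sqrt2)$. This is at most $\rho$ when $A$ is large.

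It follows that $\sum_{i:h_i>t}h_i\le\gamma k$, and so $\sum_ih_i^2/k\le\gamma+t$. The left-hand side is the expected overlap of two independent uniform points of the ball, and any two such points are within distance $L$. ∎

## 6. Conclusions

A top-$k$ certificate needs no margin if the interpreter uses a random seed, and the seed need not be secret. For Gaussian smoothing, one public mask attains the optimal overlap $2\Phi(-L/2\sigma)-o(1)$ when $k\gg\ln n$. Its loss beyond the drift of the scores has the optimal order $(k\lambda)^{2/3}$.

We have run no experiments. The constant in Theorem 3 is too large for current image sizes, where Theorem 2 is the usable bound. We have not determined $\beta^*$ when $k$ is proportional to $\ln n$, the exact rate at which $\beta^*$ converges, or whether the bound for general RDP noise is tight.

## References

[1] A. Liu, X. Chen, S. Liu, L. Xia, C. Gan. Certifiably robust interpretation via Rényi differential privacy. arXiv:2107.01561.

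[2] A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105.

[3] A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. AAAI, 2019.

[4] A. Anani et al. Pixel-level certified explanations via randomized smoothing. arXiv:2506.15499.

[5] J. Jia, X. Cao, B. Wang, N. Z. Gong. Certified robustness for top-k predictions against adversarial perturbations via randomized smoothing. arXiv:1912.09899.

[6] R. Liang, J. A. Soloff, R. F. Barber, R. Willett. Assumption-free stability for ranking problems. arXiv:2506.02257.

[7] E. Ohlsson. Sequential Poisson sampling. *Journal of Official Statistics* 14, 1998.

[8] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM* 54, 2007.

[9] J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, D. Wajc. Dimension-free correlated sampling for the hypersimplex. arXiv:2511.13573.

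[10] N. Anari, A. Haqi, E. Ma. On rounding on the hypersimplex. arXiv:2606.00996.

[11] T. Cesari, R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

[12] S. Dirksen, S. Mendelson, A. Stollenwerk. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204.

[13] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics* 26, 1998.

[14] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.

[15] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8, 2007.

[16] A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. arXiv:1802.08686.

[17] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837.

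[18] I. Mironov. Rényi differential privacy. IEEE CSF, 2017.

[19] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[20] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis* 1, 1991.

## Appendix A. Proof of Lemma 4

Let $J=\lfloor\log_2(1/\eta)\rfloor$ and $\eta_j=2^j\eta$ for $0\le j\le J$, so that $1/2<\eta_J\le1$. Fix the mask, an attack $\tilde x$, and a vector $q$ that is $\eta$-close to $\tilde p=p(\tilde x)$.

Draw independent sketches $M_0,\dots,M_J$ with accuracies $\eta_0,\dots,\eta_J$, and an independent copy $M'$ of $M_0$. Put $M_{J+1}=0$. Write $\tilde{\mathbb E}$ for expectation over sketches drawn at $\tilde x$, and $\mathbb E_0$ for sketches drawn at $x$. The mask is held fixed in both. Definition 2 gives

$$\tilde{\mathbb E}\|M_j-\tilde p\|_1\le2\eta_jk,\qquad\tilde{\mathbb E}\|M_j-M_{j+1}\|_1\le6\eta_jk\qquad(0\le j\le J).$$

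For $j=J$, the second bound holds because $\|M_J\|_1=k$.

Since $K\le\eta^3k$, the laws of $(M_j,M_{j+1})$ at $\tilde x$ and at $x$ have divergence at most $2\cdot4^{-j}\eta k$. For $(M_0,M')$, the divergence is at most $2\eta k$.

**Step 1: From $q$ to its sketch.** Let $I_i$ be the smallest closed interval containing $M_{0,i}$ and the two points $M'_i\pm6\eta(M_i'+\kappa)$. Put

$$H=\#\{i:U_i\in I_i\},\qquad\Lambda=\sum_i|I_i| .$$

Then $\tilde{\mathbb E}\Lambda\le4\eta k+24\eta k=28\eta k$.

By Markov's inequality, $|M_i'-\tilde p_i|\le2\eta(\tilde p_i+\kappa)$ with probability at least $1/2$. On this event, $\eta\le1/4$ gives $\tilde p_i+\kappa\le2(M_i'+\kappa)$. Hence $|M_i'-q_i|\le6\eta(M_i'+\kappa)$, and $I_i$ contains both $q_i$ and $M_{0,i}$.

This event is independent of $M_0$. So the probability that $U_i$ lies between $q_i$ and $M_{0,i}$ is at most twice the probability that $U_i\in I_i$. Summing over $i$,

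$$X(q)-\tilde{\mathbb E}X(M_0)\le2\tilde{\mathbb E}H+\tilde{\mathbb E}\|q-M_0\|_1\le2\tilde{\mathbb E}H+4\eta k .$$

Let $\Xi_*=\mathbb E_0e^{H-2\Lambda}$. For fixed intervals, $\mathbb E_Ue^H\le e^{(e-1)\Lambda}$, so $\mathbb E_U\Xi_*\le1$. By (F1), $\tilde{\mathbb E}H\le56\eta k+2\eta k+\ln\Xi_*$. Therefore

$$X(q)\le\tilde{\mathbb E}X(M_0)+120\eta k+2\ln\Xi_* .\tag{1}$$

**Step 2: Chaining the sketches.** For fixed $a,a'\in[0,1]^n$, the difference $X(a)-X(a')$ is a signed sum of independent centered Bernoulli variables. Their parameters sum to at most $\|a-a'\|_1$. Since $e^z-1-z\le z^2$ for $|z|\le1$,

$$\mathbb E_Ue^{\mu(X(a)-X(a'))}\le e^{\mu^2\|a-a'\|_1}\qquad(|\mu|\le1).$$

Take $\mu_j=2^{-j}\max\{2^{-j/2},2^{-(J-j)/2}\}\le1$, and define

$$\Xi_j=\mathbb E_0\exp\Big(\mu_j\big(X(M_j)-X(M_{j+1})\big)-\mu_j^2\|M_j-M_{j+1}\|_1\Big).$$

Then $\mathbb E_U\Xi_j\le1$, and (F1) gives

$$\tilde{\mathbb E}\big[X(M_j)-X(M_{j+1})\big]\le6\mu_j2^j\eta k+\frac{2\cdot4^{-j}\eta k+\ln\Xi_j}{\mu_j}.$$

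Because $\sum_{j\ge0}2^{-j/2}<3.5$, we have

$$\sum_j\mu_j2^j\le7,\qquad\sum_j\frac{4^{-j}}{\mu_j}\le3.5,\qquad\sum_j\frac1{\mu_j}\le3.5\cdot2^J\le\frac{3.5}\eta .$$

Sum over $j$, use $X(0)=0$, and insert the result into (1):

$$X(q)\le169\eta k+2\ln\Xi_*+\sum_j\mu_j^{-1}\ln\Xi_j .\tag{2}$$

**Step 3: One event for all attacks.** The variables $\Xi_*$ and $\Xi_j$ are defined through sketches drawn at $x$. They depend on neither $\tilde x$ nor $q$.

The coefficients of the logarithms in (2) sum to $w\le2+3.5/\eta\le4/\eta$. Let $\Xi$ be the average of $\Xi_*,\Xi_0,\dots,\Xi_J$ with weights proportional to these coefficients. By concavity of the logarithm, $X(q)\le169\eta k+w\ln\Xi$.

Since $\mathbb E_U\Xi\le1$, we have $\ln\Xi\le t$ with probability at least $1-e^{-t}$. As $t\le\eta^2k$, this gives $X(q)\le173\eta k$ for all admissible $\tilde x$ and $q$. The same argument applies to $-X$. ∎

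## Appendix B. Proof of Lemma 10

The claim is trivial if $G$ is empty. Otherwise let $G'=\{y:\operatorname{dist}(y,G)<r/2\}$. If $y\in G'$ and $\|y-y'\|_2\le r/2$, then both points lie within $r$ of one point of $G$. Hence $\operatorname{loss}(y,y')\le2j$.

**Step 1: A small random step loses few pixels.** Let $Y_1,Y_2$ be independent with law $\nu=N(w,\tau^2I)$, where $\tau\le r/(14\sqrt j)$. We claim that

$$\Pr\big[Y_1,Y_2\in G',\ \operatorname{loss}(Y_1,Y_2)\ge5j\big]\le e^{-j}.\tag{3}$$

For $B\subset[n]$, let $F_B(y)=|R(y)\cap B|$, and let $m_B$ be a median of $F_B$ under $\nu$. Note that $|F_B(y)-F_B(y')|\le\operatorname{loss}(y,y')$. So the set $\{y\in G':F_B(y)>m_B+2j\}$ is at distance at least $r/2$ from $\{F_B\le m_B\}$. By (F3), its measure is at most $2e^{-r^2/(16\tau^2)}\le2e^{-12j}$. The lower tail is bounded in the same way. Thus, for every $B$,

$$\Pr\big[Y_1,Y_2\in G',\ F_B(Y_1)-F_B(Y_2)\ge5j\big]\le4e^{-12j}.$$

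Now choose $B$ uniformly at random. Given $Y_1$ and $Y_2$, the difference $F_B(Y_1)-F_B(Y_2)$ is a sum of $\operatorname{loss}(Y_1,Y_2)$ independent symmetric variables in $\{-1,0,1\}$, each equal to $1$ with probability $1/4$. Suppose there are at least $5j$ terms. With probability at least $4^{-5j}/2$, the first $5j$ equal $1$ and the rest have a nonnegative sum. The probability in (3) is therefore at most $8\cdot4^{5j}e^{-12j}\le e^{-j}$.

**Step 2: A random path stays in $G'$.** For $0\le t\le\pi/2$, let $Y_t=Y\cos t+Y'\sin t$. At each $t$, the position $Y_t$ and the velocity $\dot Y_t$ are independent standard Gaussian vectors.

Let $\phi=\min\{1,2\operatorname{dist}(\cdot,G)/r\}$. This function is $2/r$-Lipschitz and equals $1$ outside $G'$. It vanishes on $G$, and so does its gradient wherever the gradient exists. With $\theta=\Pr[Y\notin G]$,

$$\Pr[\exists t:Y_t\notin G']\le\mathbb E\phi(Y)+\int_0^{\pi/2}\mathbb E\big|\langle\nabla\phi(Y_t),\dot Y_t\rangle\big|\,dt\le\theta+\frac\pi2\sqrt{\frac2\pi}\,\frac{2\theta}r\le\Big(1+\frac3r\Big)\theta .$$

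**Step 3: Summing along the path.** Divide $[0,\pi/2]$ into $m=\lceil16\sqrt j/r\rceil$ equal parts. Consecutive points of the path have correlation $\cos(\pi/2m)\ge0$. Their joint law is therefore a mixture, over $w$, of two independent samples from $N(w,\tau^2I)$, where

$$\tau=\sqrt{1-\cos(\pi/2m)}\le\frac{\pi}{2\sqrt2\,m}\le\frac r{14\sqrt j}.$$

By (3), the expected loss of each step, restricted to the event that both endpoints lie in $G'$, is at most $5j+ke^{-j}$. If the path stays in $G'$, bound $\operatorname{loss}(Y,Y')$ by the sum of the $m$ step losses. Otherwise bound it by $k$ and apply Step 2. Taking expectations proves the lemma. ∎
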